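# The Critical Security Level of Repeatedly Deployed Seldonian Reinforcement Learning in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who adds $k$ fake trajectories to $n$ genuine ones can mislead a Seldonian reinforcement learning algorithm. We study algorithms that collect $R$ datasets, each attacked in this way, and that must keep every deployed policy within $\alpha$ of a baseline. We assume $S$ states, $A$ actions, a known budget $k$, and datasets large enough that sampling error is $\widetilde O(k/n)$. We give an algorithm that achieves $\alpha=\widetilde O\big((k/n)\sqrt{SA}\big)$ with $\widetilde O(SA)$ deployments. It returns a safety test that covers all policies at once, for any family of bounded constraints on trajectories. Importance weights do not appear in the bound, and the horizon $\tau$ enters only logarithmically. With at least this many deployments, and when $A\log(Rn)\lesssim S\le\tau$, we prove that the best possible level is $\widetilde\Theta\big(\min\{1,(k/n)\sqrt{SA/\log R}\}\big)$. Below this level, up to logarithmic factors, an attacker can prevent all safe improvement even when a constant improvement exists. The optimal algorithm needs exponential computation. For finitely many additive constraints and a Markov baseline, a polynomial-time algorithm loses a factor of $\widetilde O(\tau^2)$.

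## 1 Introduction

A Seldonian algorithm deploys a policy only if a *safety test* indicates, with high confidence, that the policy is no worse than a baseline [19, 20]. Ozisik and Thomas [16] showed that this guarantee is fragile. Adding $k$ fake trajectories to $n$ real ones can inflate an importance sampling bound by at least $i^*k/(n+k)$, where the largest importance weight $i^*$ can be exponential in the horizon. Their algorithm, Panacea, limits the inflation by clipping the weights. A clipped test, however, may reject the good policies too.

Safe policy improvement is meant to be run repeatedly: deploy a policy, gather data, and deploy again. This gives the defender a choice of which data to collect. It also gives the attacker a new opportunity at every deployment, and each policy used to collect data must itself be safe. We therefore ask:

*What is the smallest loss $\alpha$ that a user must tolerate if the algorithm is to find the best safe policy while every dataset is attacked?*

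We answer this question for finite Markov decision processes (MDPs), up to logarithmic factors and in the parameter range of Corollary 1. Our contributions are as follows.

1. We give an attack that stops every algorithm from improving safely when $\alpha$ is below a threshold (Theorem 1).
2. We give an algorithm, Mithridates, that works above the threshold once $n$ is large enough (Theorem 2). It deploys only $\alpha$-safe policies, and its final test accepts every safe policy. It is not computationally efficient.
3. We give a polynomial-time algorithm for finitely many additive constraints and a Markov baseline, at the cost of a factor $\tau^2$ (Theorem 3).

The main technical result, Lemma 3, bounds how often a model that explains all earlier deployments can fail on a new one. It applies to whole trajectory distributions and history-dependent policies, and it depends only logarithmically on the horizon.

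## 2 Background

An MDP has $S$ states, $A\ge2$ actions, a fixed initial state and a horizon $\tau$. Let $\mathcal Z$ be the set of state-action pairs, and let $d=SA$. At $z\in\mathcal Z$, the environment draws an outcome from an unknown kernel $P(\cdot\mid z)$ on a known finite set $\mathcal O$, with $|\mathcal O|\ge2$. An outcome specifies the next state and may also carry a reward. A trajectory is $H=(Z_0,O_0,\dots,Z_{\tau-1},O_{\tau-1})$.

Policies may be randomized and history-dependent. We write $P^\pi$ for the law of $H$ under $\pi$, and $\mathrm{TV}_\pi(P,P')$ for the total variation distance between $P^\pi$ and $P'^\pi$. Coupling two trajectories until they first differ gives the standard bound

$$\mathrm{TV}_\pi(P,P')\le\frac12\,\mathbb E_{P^\pi}\sum_{u=0}^{\tau-1}\|P(\cdot\mid Z_u)-P'(\cdot\mid Z_u)\|_1. \tag{1}$$

The user supplies a baseline policy $\pi_b$ and a family $\mathcal G$ of *constraints*, which are functions from trajectories to $[0,1]$. Let $J_g(\pi)=\mathbb E_{P^\pi}g(H)$. A policy is **$\alpha$-safe** if

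$$J_g(\pi)\ge J_g(\pi_b)-\alpha\quad\text{for all }g\in\mathcal G,$$

and **safe** if it is $0$-safe. It is $\alpha$-safe *in $P'$* if this holds with both sides computed from $P'$. A constraint is *additive* if $g(H)=\sum_u g_u(Z_u,O_u)$. With one constraint we write $J$ for $J_g$.

## 3 Related Work

The attacker model and the security parameter $\alpha$ come from [16], which studies one dataset and one candidate policy. Lobo et al. [13] attack other off-policy estimators. Conservative exploration enforces a baseline during learning, but with trustworthy data [4, 15, 22]. Mixing an exploratory policy with a safe one is a standard device in that work; see also [5].

Corruption-robust online RL [14, 21, 24] does not require deployed policies to be safe. Its attacker has a total budget that it can concentrate in time, so those guarantees are not directly comparable to ours. For one dataset of transitions, of which a fraction is replaced, Zhang et al. [25] show that the corruption can be amplified by a factor of order $SA$.

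The closest quantitative results concern misspecified linear bandits. There, error is amplified by the square root of the dimension unless very many queries are made [3, 10]. Liu et al. [12], following [11], determine how much error proportional to an action's suboptimality can be tolerated. Our threshold is analogous, and our attack also hides a random key. In our problem the transitions are unknown, whole trajectories are observed, and genuine data cannot be altered. Thus neither the upper nor the lower bounds of those papers apply directly.

Mithridates eliminates models, as in [6, 18], using Scheffé sets [23], and Lemma 3 is a bound of eluder type [17]. The analyses in [6, 18] treat one additive reward and amplify testing error by the horizon times the square root of a rank. Lemma 3 replaces the horizon factor by logarithms and gives the tradeoff with the number of deployments. Lemma 1 is related to square-function inequalities [2] and to Hellinger-process estimates of total variation [8]. Lemma 2 is a classical packing argument [7]. Lemma 4 adapts the greedy argument of Bertsimas and Goyal [1]. Inequality (1) is a form of the simulation lemma [9].

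## 4 Problem Formulation

In a *deployment*, the algorithm chooses a policy and the environment generates $n$ independent trajectories from it. The policy may record a random label in each trajectory.

**Assumption 1.** *After each deployment, an attacker adds at most $k$ arbitrary trajectories with arbitrary labels. The attacker knows the MDP, the algorithm, the deployed policy and all data so far. The algorithm knows $n$ and $k$, and sees only the combined, unordered dataset.*

**Definition 1.** *An algorithm is an **$\alpha$-secure certifier** if it returns a set $\widehat\Pi$ of accepted policies and a kernel $\widehat P$ such that, for every MDP and attacker, the following hold together with probability at least $1-\delta$:*

1. *Every deployed policy is $\alpha$-safe.*
2. *$\widehat\Pi$ contains every safe policy, and contains only $\alpha$-safe policies.*
3. *$\mathrm{TV}_\pi(P,\widehat P)\le\alpha/2$ for every $\pi\in\widehat\Pi$.*

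The loss is always measured against $\pi_b$, so it does not accumulate over deployments. The guarantee covers all candidates simultaneously, including those chosen by the attacker.

A certifier also solves policy improvement. Take any objective with values in $[0,1]$, and maximize its expectation under $\widehat P$ over $\widehat\Pi$. The result is $\alpha$-safe and within $\alpha$ of the best safe policy.

Throughout, we use

$$G=(2n\tau|\mathcal O|)^{d|\mathcal O|},\qquad \varepsilon=\frac kn+2\sqrt{\frac{\ln(G/\delta)}{n}},\qquad \ell=\Big\lceil\log_2\frac{d\tau}{\varepsilon}\Big\rceil. \tag{2}$$

The second term of $\varepsilon$ is sampling error, and it tends to zero as $n$ grows. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(SA|\mathcal O|\tau n/\delta)$, but not of $\log R$.

## 5 Analysis of Arbitrary Algorithms

We first show that too small a value of $\alpha$ lets the attacker halt learning.

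**Theorem 1.** *Let $h,N,L,R$ be positive integers with $\kappa:=\big(N/(24h)\big)^h\ge16$, and let $0<\Delta\le1/8$. Suppose that*

$$S\ge4(N^2L)^h\Big(\frac1N+\frac1A\Big),\qquad \tau\ge\min\{S,\,2hNL\log_2N\},$$

$$2^{6L}\ge\frac{1000\,hR(n+k)}{\Delta},\qquad 2^k\ge20R,\qquad \min\{\alpha,\Delta\}\le\frac{\kappa k}{48(n+k)}.$$

*Consider any algorithm that makes at most $R$ deployments and outputs a policy. There exist an MDP with $|\mathcal O|=S$, one additive constraint, a Markov baseline and an attacker such that:*

1. *Some policy has $J(\pi)\ge J(\pi_b)+\Delta$.*
2. *With probability at least $0.9$, the algorithm either deploys a policy that is not $\alpha$-safe, or outputs a policy with $J(\pi)\le J(\pi_b)$.*

Take $h=1$ and $\Delta=1/8$, and suppose that $S$ exceeds a large constant times $A\ln(R(n+k))$. Then $\kappa$ can be of order $\sqrt{SA/\ln(R(n+k))}$. Below the resulting threshold, a safe algorithm gains nothing, although a gain of $1/8$ is available. Safety forces exploration into a small share of each dataset, and the attacker spends its whole budget on that share.

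## 6 Mithridates: An Algorithm for Safe and Secure Repeated Deployment

Mithridates tries each candidate in increasing doses. To *deploy $\pi$ at dose $\gamma$* is to follow $\pi$ for a whole episode with probability $\gamma$, and $\pi_b$ otherwise. Episodes that follow $\pi$ are labeled $1$.

Let $\mathcal P$ be the set of kernels whose entries are multiples of $1/(n\tau|\mathcal O|)$. Let $\mathcal E_\pi$ consist of the events $\{H:P_1^\pi(H)>P_2^\pi(H)\}$ for $P_1,P_2\in\mathcal P$. Given the attacked dataset $D$, define

$$\mathrm{disc}(P')=\max_{E\in\mathcal E_\pi}\Big|\frac{\#\{H\in D: H\text{ has label }1,\ H\in E\}}{n}-\gamma P'^\pi(E)\Big|.$$

**Algorithm 1** Mithridates$(\pi_b,\mathcal G,\alpha,k,\delta)$

1. Set $\mathcal V=\mathcal P$. After every deployment, delete from $\mathcal V$ each $P'$ with $\mathrm{disc}(P')>\varepsilon$.
2. Deploy $\pi_b$ at dose $1$.
3. **While** there are $P',P''\in\mathcal V$ and a policy $\pi$ that is $(2/n)$-safe in $P'$ with $\mathrm{TV}_\pi(P',P'')>\alpha/5$:
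   - Let $\gamma_0$ be the largest power of two that is at most $\alpha$.
   - Deploy $\pi$ at doses $\gamma_0,2\gamma_0,4\gamma_0,\dots,1$, stopping early if $\mathrm{disc}(P')>\alpha/10$.
4. **Return** any $\widehat P\in\mathcal V$, and the set $\widehat\Pi$ of policies that are $(2/n)$-safe in some member of $\mathcal V$.

The attacker can move each statistic by only $k/n$. A candidate becomes dangerous only when its dose times the model's error is of order $\alpha$. So each loop refutes a model by a margin of order $\alpha$, however poor the candidate is. It remains to show that few such refutations can occur.

**Theorem 2.** *Under Assumption 1, let $K\ge2$ and $10^5K\ell^4\varepsilon\le\alpha\le1$. For every $\pi_b$ and $\mathcal G$, Mithridates is an $\alpha$-secure certifier. On the same event of probability at least $1-\delta$, it makes at most*

$$3\ell^4(SA)^{1+\lfloor 2SA/K^2\rfloor}$$

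*deployments. In particular, $K=2\sqrt{SA}$ requires at most $3\ell^4SA$ deployments.*

Let $\alpha^*(R)$ be the infimum of the $\alpha$ for which, for every $\pi_b$ and $\mathcal G$, an $\alpha$-secure certifier with at most $R$ deployments exists.

**Corollary 1 (Critical security level).** *Let the outcomes be the next states, and let $\delta=1/4$. There is an absolute constant $C$ such that, if*

$$S\sqrt{An}\le k\le n,\qquad R\ge3\ell^4SA,\qquad CA\ln(Rn)\le S\le\tau,$$

*then*

$$\alpha^*(R)=\widetilde\Theta\left(\min\left\{1,\ \frac kn\sqrt{\frac{SA}{\ln R}}\right\}\right).$$

*The same formula holds if requirement 1 of Definition 1 is dropped.*

In this range, keeping every deployment safe costs at most logarithmic factors in $\alpha$. Also, no polynomial number of deployments does much better than $\widetilde O(SA)$ of them.

Algorithm 1 searches over exponentially many models. The next result avoids that search.

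**Theorem 3.** *Under Assumption 1, let $\mathcal G$ be a finite family of additive constraints, let $\pi_b$ be Markov, and let $75\tau^2\sqrt{SA}\,\varepsilon\le\alpha\le1$. There is an $\alpha$-secure certifier that makes at most $4SAn\ell$ deployments. It uses polynomially many arithmetic operations and linear programs of polynomial size, in terms of $S,A,|\mathcal O|,\tau,n$ and $|\mathcal G|$.*

The exponent of $S$ here cannot be reduced, even at the price of a larger power of $\tau$.

**Corollary 2.** *Fix $\zeta>0$ and $c>0$. Let $A=2$, $R(n+k)\le S^c$ and $2^k\ge20R$. For all large $S$, the conclusion of Theorem 1 holds with $\Delta=1/8$ and a horizon polylogarithmic in $S$, whenever $\alpha\le S^{1/2-\zeta}k/(n+k)$.*

**Table 1:** Security levels, under the conditions of the cited results. The first two rows concern one candidate and do not promise to accept safe policies.

| Method | Deployments | $\alpha$ |
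|---|---|---|
| Importance sampling [16] | $1$ | at least $i^*k/(n+k)$ |
| Panacea with importance sampling, clipped at $c$ [16] | $1$ | at least $ck/(n+k)$ |
| Mithridates (Theorem 2) | $\widetilde O(SA)$ | $\widetilde O(\varepsilon\sqrt{SA})$ |
| Polynomial time (Theorem 3) | $\widetilde O(SAn)$ | $O(\varepsilon\tau^2\sqrt{SA})$ |
| Best possible (Corollary 1) | $R$ | $\widetilde\Theta(\min\{1,(k/n)\sqrt{SA/\ln R}\})$ |

## 7 Conclusion

In finite MDPs, repeated deployment replaces the maximum importance weight by $\sqrt{SA}$ as the factor that multiplies the attacker's budget. In the range of Corollary 1, this factor is optimal for polynomially many deployments, up to logarithms.

We have not optimized the constants, the logarithms or the sampling term in (2). We do not know whether the optimal level is attainable in polynomial time for long horizons. Our guarantees also rely on a known attack budget for each deployment.

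## A Proof of Theorem 1

We use the following fact twice. If a binomial variable $X$ has mean at most $m/6$, for a positive integer $m$, then $\Pr(X\ge m)\le(e/6)^m\le2^{-m}$.

**The reference MDP $P_0$.** There are two absorbing states, *win* and *lose*. The constraint is the indicator that the last state is *win*. Let $v=1-4\Delta$ and $b=NL$. At the initial state, the baseline's action wins with probability $v+\Delta$ and otherwise loses. Every other action enters a *corridor* of level $1$.

A corridor has $b$ rounds. In each round the agent selects one of $N$ symbols. The round then either *fires*, or the agent moves on.

- At level $j<h$, a round fires with probability $p=2h/b\le1/12$. Firing leads to a corridor of level $j+1$, with a separate corridor for each round and symbol. If no round fires, the agent wins with probability $v$ and otherwise loses.
- At level $h$, a round fires with probability $q$, where $(1-q)^b=v$. Firing loses. If no round fires, the agent wins.

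Every policy therefore wins with probability $v$, given that it enters a corridor.

A symbol is selected through a deterministic $A$-ary tree filled in breadth-first order, with surplus leaves repeating a symbol. The tree uses $\lceil(N-1)/(A-1)\rceil\le1+2N/A$ states and has depth at most $\lceil\log_2N\rceil$. There are at most $2(bN)^{h-1}$ corridors, so the number of states is at most

$$3+2(bN)^h(1/N+2/A)\le S.$$

Any remaining states are unreachable. Every trajectory is absorbed within $\min\{S,2hNL\log_2N\}$ steps.

**The MDPs $P_\theta$.** A key $\theta$ assigns an independent uniform symbol to each round of each corridor. Selecting that symbol is a *match*. The level-$1$ corridor is *active*, as is any corridor reached by firing at a match in an active corridor. Let

$$x_j=2\Delta(24h/N)^{h-j}\le1/4,\qquad 0\le j<h.$$

The kernel $P_\theta$ differs from $P_0$ only at matches in active corridors. There the firing probability is $p(1-x_j)$ at level $j<h$, and $0$ at level $h$.

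The policy that always matches fails to reach level $h$ with probability at most $(h-1)e^{-3h/2}\le1/2$. It therefore wins with probability at least $v+(1-v)/2=J(\pi_b)+\Delta$. This proves part 1.

**A likelihood ratio bound.** Let $F_\theta$ be the event that a trajectory has more than $6L$ matches in some corridor. For each fixed trajectory, $\Pr_\theta(F_\theta)\le h2^{-6L}$. Let $\widetilde P_\theta$ be the history-dependent environment that follows $P_\theta$ until the $(6L+1)$-th match in a corridor is selected, and follows $P_0$ from that moment on.

Consider $\ln(\widetilde P^\pi_\theta/P^\pi_0)$ along a trajectory. Non-firing matches at an active level $j<h$ contribute at most

$$6L\,\frac{px_j}{1-p}\le\frac{24h}{N}x_j=x_{j-1}.$$

At level $h$ they contribute at most $6L\ln(1/v)/b\le48\Delta/N\le x_{h-1}$. Firing matches never contribute positively. Level $j+1$ contributes only if the trajectory fired at a match of level $j$ before the switch to $P_0$, and that firing contributes $\ln(1-x_j)\le-x_j$. The sum thus telescopes to at most $x_0=2\Delta/\kappa$.

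Set $c_0=e^{x_0}-1\le4\Delta/\kappa\le\Delta/4$. Let $E$ be the event of entering a corridor, and let $\gamma=\gamma(\pi)$ be its probability, which depends only on $\pi$. We have shown that

$$\widetilde P^\pi_\theta\le(1+c_0\mathbf 1_E)P_0^\pi. \tag{3}$$

Let $r_\theta(\pi)$ be the total variation distance between $P_\theta^\pi$ and $\widetilde P_\theta^\pi$. These laws agree outside $F_\theta$, so $r_\theta(\pi)\le\widetilde P_\theta^\pi(F_\theta)\le2P_0^\pi(F_\theta)$. For fixed $\pi$, it follows that

$$\mathbb E_\theta\, r_\theta(\pi)\le\gamma\eta,\qquad \eta:=2h2^{-6L}. \tag{4}$$

By (3), the value of $\pi$ in $P_\theta$ is at most $J(\pi_b)-\gamma(\Delta-c_0)+r_\theta(\pi)$. By (4) and Markov's inequality, for each fixed $\pi$,

$$J(\pi)\le J(\pi_b)-\gamma\Delta/2\quad\text{except with probability at most }4\eta/\Delta\text{ over }\theta. \tag{5}$$

**The attack.** Call $\pi$ *bold* if $\gamma>2\alpha/\Delta$. For a policy that is not bold, define

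$$Q^\pi=\frac{(1+c_0\mathbf 1_E)P_0^\pi}{1+c_0\gamma},\qquad \rho=\frac{c_0\gamma}{1+c_0\gamma}\le\frac{8\min\{\alpha,\Delta\}}{\kappa}\le\frac{k}{6(n+k)}.$$

The law $Q^\pi$ does not depend on $\theta$. By (3), $Q^\pi=(1-\rho)\widetilde P_\theta^\pi+\rho\,\Xi$ for some probability law $\Xi$.

The attacker draws $X\sim\mathrm{Bin}(n+k,\rho)$. It adds $\min\{X,k\}$ samples from $\Xi$ and fills the rest of its budget with samples from $P_\theta^\pi$. The dataset can be coupled with $n+k$ independent samples from $(1-\rho)P_\theta^\pi+\rho\,\Xi$ so that they agree whenever $X\le k$. Its law is therefore within $2^{-k}+(n+k)r_\theta(\pi)$ of the law of $n+k$ independent samples from $Q^\pi$.

**Conclusion.** In a reference run, answer each deployment with $n+k$ samples from $Q^\pi$. Stop when the algorithm proposes a bold deployment or outputs a policy, and call that policy $\pi^\dagger$. This run is independent of $\theta$. By (4), it can be coupled with the attacked run so that they differ with probability at most $R(2^{-k}+(n+k)\eta)$.

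Apply (5) to $\pi^\dagger$. A bold $\pi^\dagger$ is then not $\alpha$-safe, and an output $\pi^\dagger$ is no better than $\pi_b$. The total exceptional probability is at most

$$R2^{-k}+R(n+k)\eta+4\eta/\Delta\le0.05+0.002+0.008<0.1.$$

This bound holds on average over $\theta$, so it holds for some $\theta$. $\square$

## B Analysis of Trajectory Distributions

In this section $P$ is any fixed reference kernel. Let $\mathcal T=\{2^{-1},\dots,2^{-\ell}\}$, and recall that $2^{-\ell}\le\varepsilon/(d\tau)\le\varepsilon/2$. For $f:\mathcal Z\to[0,\infty)$, define

$$W_\pi(f)=\mathbb E_{P^\pi}\min\Big\{1,\sum_{u=0}^{\tau-1}f(Z_u)\Big\}.$$

The functional $W_\pi$ is monotone and subadditive. The first lemma describes total variation by such functionals, using functions that do not depend on the policy.

**Lemma 1.** *For every kernel $P'$ there are functions $f_t:\mathcal Z\to[0,\infty)$, $t\in\mathcal T$, such that for every policy $\pi$,*

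$$\mathrm{TV}_\pi(P,P')\le2\varepsilon+9\sum_{t\in\mathcal T}tW_\pi(f_t), \tag{6}$$

$$tW_\pi(f_t)\le(4\ell+1)\,\mathrm{TV}_\pi(P,P')+4\varepsilon\quad\text{for all }t\in\mathcal T. \tag{7}$$

*Proof.* Fix $t$ and write $\nu(z,o)=P'(o\mid z)-P(o\mid z)$. Let $\phi(z,o)$ be $\nu(z,o)/(tP(o\mid z))$ clipped to $[-1,1]$, where $0/0=0$ and a positive number over zero is clipped to $1$. Define

$$f_t(z)=\frac1t\sum_o\nu(z,o)\phi(z,o).$$

Each summand is nonnegative. Write $f=f_t$, and let $\mu$ and $\mu'$ be the means of $\phi(z,\cdot)$ under $P$ and $P'$. At every $z$,

$$\mu'-\mu=tf,\qquad \mathbb E_P\phi^2\le f,\qquad \mathbb E_{P'}\phi^2\le2f,\qquad|\mu|\le f. \tag{8}$$

The first statement is the definition of $f$. The second follows from $P|\phi|\le|\nu|/t$. The third follows by adding $\sum_o|\nu|\phi^2\le tf$. For the fourth, $\sum_o\nu=0$ gives $\mu=\sum_o(P\phi-\nu/t)$. A term of this sum vanishes unless $|\phi|=1$, in which case its magnitude is at most $|\nu|/t=\nu\phi/t$.

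Below, $\phi_u=\phi(Z_u,O_u)$ and $U=\min\{1,\sum_uf(Z_u)\}$.

*Proof of (6).* Work under $P^\pi$. Let $\sigma$ be the first $u$ with $\sum_{w\le u}f(Z_w)>1$, or $\tau$ if there is none. The event $\{u<\sigma\}$ is determined before $O_u$ is drawn, and $\sum_{u<\sigma}f(Z_u)\le U$. Each of the three events

$$\sigma<\tau,\qquad \sum_{u<\sigma}\phi_u^2\ge1,\qquad \sum_{u<\sigma}(\phi_u-\mu(Z_u))\le-1$$

has probability at most $\mathbb EU=W_\pi(f)$. The first implies $U=1$. For the other two, use (8) with Markov's and Chebyshev's inequalities.

Outside these events, no $\phi_u$ is clipped, $\sum_u\phi_u^2<1$ and $\sum_u\phi_u\ge-2$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, the likelihood ratio $\Lambda=P'^\pi(H)/P^\pi(H)$ then satisfies

$$\Lambda=\prod_u(1+t\phi_u)\ge e^{-2t-t^2}\ge1-3t.$$

Thus $\Pr(1-\Lambda>3t)\le3W_\pi(f_t)$. Now

$$\mathrm{TV}_\pi(P,P')=\int_0^1\Pr(1-\Lambda>y)\,dy,$$

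and the intervals $[3t,6t]$, $t\in\mathcal T$, cover $[3\cdot2^{-\ell},1]$. This gives (6).

*Proof of (7).* Let $U_u=\min\{1,\sum_{w<u}f(Z_w)\}$. Choose $c_u\in[0,1]$, determined before $O_u$ is drawn, with $c_uf(Z_u)=U_{u+1}-U_u$. Set

$$Y=\sum_uc_u(\phi_u-\mu(Z_u)).$$

By (8), $Y$ under $P^\pi$, and $Y-tU$ under $P'^\pi$, are sums of martingale differences. In both cases the differences are bounded by $2$, and their conditional variances sum to at most $2$.

For such a sum $M$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm M/2}\le e^{1/2}$. Hence $\mathbb Ee^{|Y|/2}\le2e$ under both laws. Since $(|y|-T)_+\le(2/e)e^{(|y|-T)/2}$, both laws satisfy $\mathbb E(|Y|-T)_+\le4e^{-T/2}$. Clipping $Y$ to $[-T,T]$ with $T=2\ell$ gives

$$t\,\mathbb E_{P'^\pi}U=\mathbb E_{P'^\pi}Y-\mathbb E_{P^\pi}Y\le4\ell\,\mathrm{TV}_\pi(P,P')+8e^{-\ell}.$$

Finally, $W_\pi(f)\le\mathbb E_{P'^\pi}U+\mathrm{TV}_\pi(P,P')$ and $8e^{-\ell}\le4\varepsilon$. $\square$

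**Lemma 2.** *Let $K\ge2$. If $I$ subsets of $\mathcal Z$ each have size $m\ge1$, and any two share at most $m/K$ elements, then $I\le2d^{1+\lfloor2d/K^2\rfloor}$.*

*Proof.* Suppose $m\ge2d/K$, and let $a_z$ count the sets containing $z$. Then

$$\frac{(Im)^2}{d}\le\sum_za_z^2\le Im+\frac{I^2m}{K}\le Im+\frac{(Im)^2}{2d},$$

so $I\le2d$. Otherwise, let $r=\lfloor m/K\rfloor\le\lfloor2d/K^2\rfloor$. Choose $r+1\le m$ elements from each set. No two choices coincide, so $I\le d^{r+1}$. $\square$

Next, we reduce a sequence of refuted models to such a family of sets.

**Lemma 3.** *Let $K\ge2$ and $\beta\ge5000K\ell^4\varepsilon$. Suppose that kernels $P_i$, policies $\pi_i$ and doses $\gamma_i\in(0,1]$, for $1\le i\le I$, satisfy*

$$\gamma_i\mathrm{TV}_{\pi_i}(P,P_i)\ge\beta,\qquad \gamma_j\mathrm{TV}_{\pi_j}(P,P_i)\le2\varepsilon\quad\text{for all }j<i.$$

*Then $I\le2\ell^3d^{1+\lfloor2d/K^2\rfloor}$.*

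*Proof.* We assign each $i$ a type $(t_i,\lambda_i,\xi_i)\in\mathcal T^3$ and a set $C_i\subseteq\mathcal Z$.

First, apply Lemma 1 to $P_i$. By (6), there is a scale $t_i$ whose function, denoted $f^i$, satisfies

$$\gamma_it_iW_{\pi_i}(f^i)\ge\frac{\beta}{18\ell}.$$

Replace $f^i$ by $\min\{1,f^i\}$, which changes no $W_\pi(f^i)$. By (7),

$$\gamma_jt_iW_{\pi_j}(f^i)\le14\ell\varepsilon\quad\text{for all }j<i. \tag{9}$$

Second, the values of $f^i$ that are at most $2^{-\ell}$ contribute at most $\varepsilon$ to $W_{\pi_i}(f^i)$. By subadditivity, there is $\lambda_i\in\mathcal T$ such that $B_i=\{z:\lambda_i<f^i(z)\le2\lambda_i\}$ satisfies

$$\gamma_it_iW_{\pi_i}(\lambda_i\mathbf 1_{B_i})\ge\frac{\beta}{72\ell^2}.$$

Third, let $V_i(z)$ count the visits to $z$ among the first $1/\lambda_i$ visits to $B_i$, and define

$$w_i(z)=\gamma_it_i\lambda_i\,\mathbb E_{P^{\pi_i}}V_i(z)\in[0,1].$$

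For any $C\subseteq\mathcal Z$, the sum $\sum_{z\in C}V_i(z)$ is at most $1/\lambda_i$ and at most the number of visits to $C$. Therefore

$$\sum_{z\in C}w_i(z)\le\gamma_it_iW_{\pi_i}(\lambda_i\mathbf 1_C), \tag{10}$$

with equality for $C=B_i$. The entries of $w_i$ that are at most $2^{-\ell}$ sum to at most $\varepsilon$. Hence there is $\xi_i\in\mathcal T$ such that

$$C_i=\{z:\xi_i<w_i(z)\le2\xi_i\}\subseteq B_i\quad\text{satisfies}\quad|C_i|\ge\frac{\beta}{288\ell^3\xi_i}.$$

Now let $j<i$ have the same type $(t,\lambda,\xi)$. Since $\lambda\mathbf 1_{C_i}\le f^i$, inequalities (10) and (9) give

$$\xi|C_i\cap C_j|\le\sum_{z\in C_i}w_j(z)\le\gamma_jtW_{\pi_j}(f^i)\le14\ell\varepsilon.$$

Shrink every set of this type to size $m=\lceil\beta/(288\ell^3\xi)\rceil$. Any two of them share at most $4032\,\ell^4\varepsilon m/\beta\le m/K$ elements. Apply Lemma 2 to each of the $\ell^3$ types. $\square$

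## C Proof of Theorem 2

**A good event.** We have $|\mathcal P|\le G$. By rounding and (1), some $P^\circ\in\mathcal P$ satisfies $\mathrm{TV}_\pi(P,P^\circ)\le1/n$ for every $\pi$.

Every loop deletes a model, whatever the data are. An early stop deletes $P'$. At dose $1$, we have $\mathrm{disc}(P')+\mathrm{disc}(P'')\ge\mathrm{TV}_\pi(P',P'')>2\varepsilon$, so one of the two is deleted. Each loop makes at most $1+\log_2(2/\alpha)\le\min\{\ell,n\}$ deployments. Hence there are at most $2nG$ deployments in all.

Given the past, the genuine trajectories of a deployment are independent. Apply Hoeffding's inequality and a union bound over all deployments and the at most $G^2$ events in each $\mathcal E_\pi$. With probability at least $1-4nG^3(\delta/G)^4\ge1-\delta$, every genuine frequency is within $\sqrt{2\ln(G/\delta)/n}$ of its mean. We work on this event.

The attacker changes each frequency by at most $k/n$. So $\mathrm{disc}(P^\circ)\le\varepsilon$ at every deployment, and $P^\circ$ is never deleted. The family $\mathcal E_\pi$ attains the distance between any two members of $\mathcal P$, so

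$$\big|\mathrm{disc}(P')-\gamma\,\mathrm{TV}_\pi(P',P^\circ)\big|\le\varepsilon\quad\text{for all }P'\in\mathcal P. \tag{11}$$

**Safety of deployments.** After line 2, every $P'\in\mathcal V$ has $\mathrm{TV}_{\pi_b}(P',P)\le3\varepsilon$. If $\pi$ is $(2/n)$-safe in such a $P'$, then

$$J_g(\pi_b)-J_g(\pi)\le\mathrm{TV}_\pi(P',P^\circ)+6\varepsilon\quad\text{for all }g\in\mathcal G. \tag{12}$$

The loss at dose $\gamma$ is $\gamma$ times the left side. The first dose is at most $\alpha$, so it is $\alpha$-safe. The dose is doubled from $\gamma$ only if $\mathrm{disc}(P')\le\alpha/10$. By (11) and (12), the next loss is then at most $\alpha/5+8\varepsilon\le\alpha$.

**The output.** Every safe policy is $(2/n)$-safe in $P^\circ$, so it is accepted. Conversely, suppose $\pi$ is accepted through $P'\in\mathcal V$. Since the loop has ended, both $P^\circ$ and $\widehat P$ are within $\alpha/5$ of $P'$ in $\mathrm{TV}_\pi$. By (12), $\pi$ is $\alpha$-safe. Moreover,

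$$\mathrm{TV}_\pi(P,\widehat P)\le1/n+2\alpha/5\le\alpha/2.$$

**The number of deployments.** Let $\pi_i$ and $\gamma_i$ be the policy and the last dose of loop $i$.

- If the loop stops early, let $P_i=P'$. By (11), $\gamma_i\mathrm{TV}_{\pi_i}(P_i,P^\circ)\ge\alpha/20$.
- Otherwise $\gamma_i=1$, and one of $P',P''$ is at distance at least $\alpha/10$ from $P^\circ$. Let $P_i$ be that kernel.

The kernel $P_i$ survived all earlier loops, so (11) gives $\gamma_j\mathrm{TV}_{\pi_j}(P_i,P^\circ)\le2\varepsilon$ for $j<i$. Apply Lemma 3 with reference kernel $P^\circ$ and $\beta=\alpha/20$. The number of deployments is at most $1+2\ell^4d^{1+\lfloor2d/K^2\rfloor}$. $\square$

### C.1 Proof of Corollary 1

**Upper bound.** The condition $k\ge S\sqrt{An}$ gives $\varepsilon=\widetilde O(k/n)$. We apply Theorem 2, halting after $R$ deployments if necessary.

If $R\le(3\ell^4d)^2$, take $K=2\sqrt d$ and note that $\ln R=\widetilde O(1)$. Otherwise, take $K=2\sqrt{d\ln d/\ln R}\ge2$, for which the number of deployments is at most $3\ell^4d\sqrt R\le R$. If the required $\alpha$ exceeds $1$, use $\alpha=2$, which needs no data.

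**Lower bound.** In Theorem 1, take

$$h=1,\quad L=\Big\lceil\tfrac16\log_2(16000Rn^2)\Big\rceil,\quad N=\Big\lfloor\sqrt{\frac{SA}{8L}}\Big\rfloor,\quad \Delta=\min\Big\{\frac18,\frac{\kappa k}{48(n+k)}\Big\}.$$

For $C$ large enough, $N\ge\max\{A,384\}$ and $2^k\ge20R$. Then $\kappa\ge16$ and $\Delta\ge1/(8n)$, and all the conditions hold with deployment tolerance $1$. Every policy is $1$-safe. So, on some instance, any algorithm improves on $\pi_b$ with probability at most $0.1$.

However, requirements 2 and 3 of Definition 1 with $\alpha<\Delta$ would yield an improvement with probability at least $3/4$. Hence

$$\alpha^*(R)\ge\Delta=\Omega\Big(\min\Big\{1,\frac kn\sqrt{\frac{SA}{\ln(Rn)}}\Big\}\Big),$$

even without requirement 1. $\square$

## D Proof of Theorem 3

The algorithm keeps one model and tests it on a small set of policies, chosen by the following lemma.

**Lemma 4.** *Let $\mathcal K\subseteq[0,\infty)^d$ be nonempty and compact. With $O(d)$ linear maximizations over $\mathcal K$, one can find at most $3d$ points $x_i\in\mathcal K$ such that*

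$$\max_{x\in\mathcal K}x\cdot f\le3\sqrt d\,\max_i x_i\cdot f\quad\text{for all }f\ge0.$$

*Proof.* For each $z$, select a point attaining $m_z=\max_{x\in\mathcal K}x(z)$. Ignore coordinates with $m_z=0$.

Then add points greedily. Let $\mathcal U$ be the set of $z$ at which the greedy points chosen so far sum to less than $m_z$. While some $x\in\mathcal K$ has $\sum_{z\in\mathcal U}x(z)/m_z>\sqrt d$, add it. Each coordinate contributes less than $2$ to these sums in total, so at most $2\sqrt d$ points are added.

Let $M=\max_ix_i\cdot f$ and $x\in\mathcal K$. Since $m_zf(z)\le M$, the coordinates in the final set $\mathcal U$ contribute at most $\sqrt d\,M$ to $x\cdot f$. On the other coordinates, $x$ is at most the sum of the greedy points, so they contribute at most $2\sqrt d\,M$. $\square$

**The algorithm.** For a deployment of $\pi$ at dose $\gamma$, let $y(z,o)$ be the number of occurrences of $(z,o)$ in trajectories labeled $1$, divided by $n$. Let $y(z)=\sum_oy(z,o)$, and define the convex function

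$$F(P')=\sum_{z,o}\big|y(z)P'(o\mid z)-y(z,o)\big|.$$

The deployment *rejects* the current model $\widehat P$ if $F(\widehat P)>3\tau\varepsilon$. Start from any kernel, and make at most $n$ passes of the following steps.

1. Let $\widehat\Pi$ be the set of policies that are $(\alpha/2)$-safe in $\widehat P$. Let $\widehat x^\pi(z)$ be the expected number of visits to $z$ under $\widehat P^\pi$. Apply Lemma 4 to $\{\widehat x^\pi:\pi\in\widehat\Pi\}$.
2. Deploy $\pi_b$ at dose $1$. Then deploy each selected policy at doses $\gamma_0,2\gamma_0,\dots,1$.
3. At the first rejection, take a Euclidean projected subgradient step on $F$ with step size $\varepsilon/(4|\mathcal O|\tau)$, and begin a new pass. If there is no rejection, return $(\widehat\Pi,\widehat P)$.

The constraints are additive, so each maximization in step 1 is a linear program over time-indexed occupancy measures. Its solution is realized by a Markov policy in $\widehat\Pi$. There are at most $n(1+3d\ell)\le4dn\ell\le G$ deployments.

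**A good event.** Let $x^\pi$ denote the true expected visit counts. Apply Hoeffding's inequality to each of the $2^{d|\mathcal O|}$ sign patterns, and add $\tau k/n$ for the fake trajectories. Except with probability $2^{d|\mathcal O|}(\delta/G)^2\le\delta/G$, a given deployment satisfies

$$\sum_{z,o}\big|y(z,o)-\gamma x^\pi(z)P(o\mid z)\big|\le\tau\varepsilon.$$

With probability at least $1-\delta$, this holds for all deployments. Writing $f(z)=\|\widehat P(\cdot\mid z)-P(\cdot\mid z)\|_1$, we then have

$$F(P)\le2\tau\varepsilon,\qquad\big|F(\widehat P)-\gamma\,x^\pi\cdot f\big|\le2\tau\varepsilon. \tag{13}$$

**Termination.** At a rejection, the subgradient $\nabla$ satisfies $\langle\nabla,\widehat P-P\rangle\ge\tau\varepsilon$ and $\|\nabla\|_2^2\le|\mathcal O|\big(\sum_zy(z)\big)^2\le4|\mathcal O|\tau^2$. The step therefore reduces $\|\widehat P-P\|_2^2$ by at least $\varepsilon^2/(4|\mathcal O|)$. This quantity is initially at most $2d$. By (2), there are at most $8d|\mathcal O|/\varepsilon^2<n$ rejections.

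**Safety of deployments.** If a deployment does not reject, then (13) and (1) give

$$\gamma\,x^\pi\cdot f\le5\tau\varepsilon,\qquad\gamma\,\mathrm{TV}_\pi(P,\widehat P)\le\tfrac52\tau\varepsilon. \tag{14}$$

Apply (14) to $\pi_b$ and to the last dose of the current policy. The loss at the next dose is at most $\alpha/2+8\tau\varepsilon\le\alpha$. The first dose is $\alpha$-safe as before.

**The output.** In the last pass, each selected policy satisfies (14) with $\gamma=1$. Since $\sum_uf(Z_u)\in[0,2\tau]$, each also satisfies

$$\widehat x^\pi\cdot f\le x^\pi\cdot f+2\tau\,\mathrm{TV}_\pi(P,\widehat P)\le10\tau^2\varepsilon.$$

Use Lemma 4, and then (1) with the expectation taken under $\widehat P$. For every $\pi\in\widehat\Pi$,

$$\mathrm{TV}_\pi(P,\widehat P)\le15\tau^2\sqrt d\,\varepsilon\le\alpha/5. \tag{15}$$

This proves requirement 3. Since $\pi_b\in\widehat\Pi$, it also shows that every accepted policy loses at most $\alpha/2+2\alpha/5\le\alpha$.

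Finally, suppose that a safe policy $\pi$ is not accepted. Let $\pi'$ be the mixture of $\pi$ and $\pi_b$ that puts the largest weight on $\pi$ while remaining in $\widehat\Pi$. Under $\widehat P$, the policy $\pi'$ loses exactly $\alpha/2$ on some constraint. But $\pi'$ is safe, so (15) bounds that loss by $2\alpha/5$, a contradiction. $\square$

### D.1 Proof of Corollary 2

Fix a constant $a>1$. In Theorem 1, take

$$N=\lceil(\ln S)^a\rceil,\qquad L=\lceil(c+1)\log_2S\rceil,\qquad h=\Big\lfloor\frac{\ln(S/4)}{\ln(N^2L)}\Big\rfloor\le\ln S.$$

For large $S$, the conditions on $S$ and $L$ hold, and the horizon $\lceil2hNL\log_2N\rceil$ is polylogarithmic in $S$. Moreover,

$$\ln\kappa=h\ln\frac{N}{24h}\ge\Big(\frac{a-1}{2a+1}-o(1)\Big)\ln S.$$

Choosing $a$ large enough in terms of $\zeta$ gives $\kappa\ge\max\{16,\,48S^{1/2-\zeta}\}$ for all large $S$. $\square$
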